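# High-Multiplicity Envy-Free and Pareto-Efficient Allocation Is $\Sigma_2^p$-Complete for Three Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredereck et al. [Proc. ECAI 2023] use parametric integer linear programming to decide whether an envy-free Pareto-efficient allocation of indivisible items exists. For additive utilities, with utilities and multiplicities encoded in binary, their method takes polynomial time when the numbers of agents and item types are both fixed. We show that, once the number of agents is unbounded, three item types make the problem $\Sigma_2^p$-complete, and so as hard as it is in general. This holds even if all utilities are positive and the agents agree on the value of each type up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. In the same setting, testing an envy-free allocation for Pareto-efficiency is coNP-complete. Unless the polynomial hierarchy collapses, three is the exact threshold: for two item types and non-negative utilities, efficiency can be tested in polynomial time and the existence problem is in NP.

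**Keywords:** fair division; indivisible items; high multiplicity; Pareto-efficiency; polynomial hierarchy

## 1 Introduction

Many allocation tasks involve a few kinds of goods, each available in a large quantity. A relief agency may distribute three kinds of packages among hundreds of recipients, and an estate may consist of cash and two kinds of shares. One would like an allocation that is *envy-free*, so that nobody prefers another agent's bundle, and *Pareto-efficient*, so that nobody can be helped without hurting someone else. The question whether one exists is called EEF–Allocation.

For additive utilities, EEF–Allocation is $\Sigma_2^p$-complete (de Keijzer et al., 2009). Bredereck, Kaczmarczyk, Knop, and Niedermeier (2023) study it for $n$ agents and $m$ item types whose multiplicities are encoded in binary. They write the statement that each envy-free allocation is dominated as a parametric integer linear program (ILP), that is, a $\forall\exists$-sentence. This solves an instance $I$ in polynomial time for every fixed $n+m$. If the largest utility is $2^{o(\log|I|)}$, then the running time is $f(n+m)\cdot\mathrm{poly}(|I|)$.

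Two improvements suggest themselves. One might hope to fix only $m$, since there can be many agents even when there are few types. One might also hope that, with few types, efficiency has a simple description, so that an ordinary ILP can replace the parametric one. We determine the number of item types at which the second hope fails, and we show that the first fails there too.

**Our Contribution.** We prove that EEF–Allocation, with binary-encoded utilities and multiplicities, is $\Sigma_2^p$-complete for $m=3$ (Theorem 1). The utilities may be taken positive and arbitrarily close to identical. Hence, unless the polynomial hierarchy collapses, not even a polynomial-time algorithm with free access to an ILP solver can handle three item types. Verifying the efficiency of a proposed envy-free allocation is already coNP-complete.

Behind this is an unconditional example. With three item types and polynomially bounded numbers, an envy-free allocation can be dominated although every improvement must change the bundles of all $n$ agents (Proposition 1).

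For $m=2$ and non-negative utilities, two agents always suffice for an improvement. We derive a polynomial-time efficiency test and an ordinary ILP with $O(n^2)$ variables (Theorem 2). For two types, therefore, both the quantifier alternation and the bound on the utilities can be removed from the result of Bredereck et al. (2023).

Our hard instances have exponentially large utilities and multiplicities. They do not settle whether the parameter $n$ can be dropped when the utilities are small.

### 1.1 Related Work

Two lines of research are closest to our results.

**Hardness of Efficient and Envy-Free Allocation.** Bouveret and Lang (2008) proved $\Sigma_2^p$-completeness for monotone dichotomous preferences, and de Keijzer et al. (2009) proved it for additive utilities. The strongest restrictions we know of are due to Bu and Tao (2026), who obtain $\Sigma_2^p$-completeness for a constant number of additive agents and, separately, for additive utilities in $\{0,1,2\}$. Testing efficiency is coNP-complete in general (de Keijzer et al., 2009; Aziz et al., 2019). None of these results bounds the number of item types. Aziz et al. (2026) prove NP-hardness for three goods, but their goods are divisible and their valuations are non-linear.

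**Few Item Types.** Bliem et al. (2016) asked about the parameter $n+m$, and Bredereck et al. (2019) established tractability for unary-encoded numbers. Aziz et al. (2023) characterize fractional Pareto-efficiency for two types of chores. For two types of positively valued goods, Davidiuk et al. (2026) show that efficiency is compatible with envy-freeness up to any good. They use a sufficient condition for efficiency, under which certain agents hold too few items to pay for an exchange. The same effect appears in our thresholds, and our Lemma 7 extends their comparison of exchange rates to an exact characterization. For divisible goods and convex preferences, classical results bound the size of an improving coalition in terms of the number of goods (Graham et al., 1976). Proposition 1 excludes such a bound for three types of indivisible items.

### 1.2 Organization

Section 2 fixes notation and introduces the problem we reduce from. Section 3 analyzes Pareto improvements in a family of markets with three item types. Section 4 proves the main result, Section 5 treats two item types, and Section 6 lists open questions.

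## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Agents are listed explicitly, and all numbers are encoded in binary.

### 2.1 Allocations, Envy-Freeness, and Pareto-Efficiency

There are $n$ agents and $m$ item types, and type $i$ has $m_i$ copies. Agent $a$ has a non-negative utility $u_a(i)$ for each copy of type $i$, and utilities are additive. An *allocation* $\pi$ gives agent $a$ a bundle $\pi_a=(\pi_a^1,\dots,\pi_a^m)\in\mathbb Z_{\ge0}^m$, subject to $\sum_a\pi_a^i\le m_i$ for all $i$. It is *complete* if all these inequalities are tight.

**Definition 1.** An allocation $\pi$ is *envy-free* if $u_a(\pi_a)\ge u_a(\pi_{a'})$ for all agents $a,a'$.

**Definition 2.** An allocation $\pi'$ *dominates* $\pi$ if $u_a(\pi'_a)\ge u_a(\pi_a)$ for all $a$, strictly for some $a$. An undominated allocation is *Pareto-efficient*.

> **EEF–Allocation**
> *Input:* Agents, item types, utilities, and multiplicities.
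> *Question:* Is some allocation both envy-free and Pareto-efficient?

Neither property changes when an agent's utilities are multiplied by a positive number, so we may use rational utilities.

### 2.2 Complexity and Integer Programming

Deciding $\exists x\,\forall y\,\neg\varphi(x,y)$ for a Boolean formula $\varphi$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Allocations have polynomial encoding length. Thus, testing efficiency is in coNP, and EEF–Allocation is in $\Sigma_2^p$. An ILP with $v$ variables can be solved in time $f(v)$ times a polynomial in its encoding length (Lenstra, 1983).

### 2.3 Blocking Subset Sums

> **Blocking Subset Sum**
> *Input:* Positive integers $s_1,\dots,s_r,\tau$, a set $B\subseteq[r]$, and an integer $0\le b\le|B|$.
> *Question:* Is there a set $X\subseteq B$ with $|X|\le b$ that meets every *solution*, that is, every $J\subseteq[r]$ with $\sum_{i\in J}s_i=\tau$?

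Let $\sigma=\sum_i s_i$. An instance is *normalized* if $r\ge2$, all $s_i\ge2$, $r\notin B$, and $\sigma/2<\tau\le\sigma$. The hardness of such interdiction problems is known (Caprara et al., 2014; Grüne and Wulf, 2025). We include a proof, in the spirit of the latter work, of the exact version we need.

**Lemma 1.** *On normalized instances, Blocking Subset Sum is $\Sigma_2^p$-hard. It is coNP-hard if, in addition, $B=\emptyset$ and $b=0$.*

*Proof.* Take a formula $\varphi(x,y)$ in negation normal form, with $x=(x_1,\dots,x_b)$ and $b\ge1$. Replace the literals $x_i$ and $\neg x_i$ by new variables $p_i$ and $q_i$. The resulting formula $\varphi'$ is monotone in the new variables. Put
$$\psi=\varphi'\vee\bigvee_{i\in[b]}(p_i\wedge q_i).$$
Call a set $X$ of new variables *blocking* if setting them to false makes $\psi$ unsatisfiable. A blocking set of size at most $b$ contains exactly one of $p_i,q_i$ for each $i$. Any set of this form defines an assignment $x$, with $x_i$ true exactly when $q_i\in X$. By monotonicity, the set is blocking if and only if $\varphi(x,\cdot)$ is unsatisfiable.

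Using auxiliary variables, turn $\psi$ into a 3-CNF formula whose satisfying assignments project onto those of $\psi$. Apply the textbook reduction to Subset Sum (Cormen et al., 2009, Section 34.5.5). It creates slack numbers, and a "true" and a "false" number for each variable. Every solution chooses exactly one number per variable, and the choices that extend to solutions are exactly the satisfying assignments. Letting $B$ index the "true" numbers of the $p_i$ and $q_i$ proves $\Sigma_2^p$-hardness. For $B=\emptyset$ and $b=0$, the problem is the complement of Subset Sum.

In both cases we may assume $\tau\le\sigma$. To normalize, append the number $\sigma+1$ outside $B$, add $\sigma+1$ to the target, and then double all numbers and the target. The new solutions are the old ones together with the appended number. ∎

## 3 Preparation for Main Result

We construct markets in which a Pareto improvement requires a solution to a subset-sum problem.

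Fix integers $N\ge2$ and $M\ge5$. The three item types are *coins*, *flawed items*, and *fancy items*, with *nominal values* $1$, $N$, and $N$. We describe a bundle by a triple $(c,y,g)$, where $c$ is its total nominal value, $y$ is its number of flawed items, and $g$ is its number of fancy items. An integer triple is a bundle exactly when $y,g\ge0$ and $c\ge N(y+g)$.

An agent with parameters $\gamma$ and $\kappa$ values the three types at $\gamma$, $\gamma N-1$, and $\gamma N+\kappa$. Her utility for a bundle is therefore
$$\gamma c-y+\kappa g .$$
A *market* has one dealer, one banker, and any number of guards and traders. Each guard or trader $a$ has an integer *threshold* $t=t(a)$.

| Agent | $\gamma$ | $\kappa$ |
|---|---|---|
| dealer | $M$ | $0$ |
| banker | $1$ | $1/M$ |
| guard, $0\le t\le M-3$ | $t+1$ | $0$ |
| trader, $2\le t\le M-3$ | $t+1$ | $1/(M-t-\frac12)$ |

All item utilities are positive, and $\kappa<1\le\gamma$. Moreover,
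$$\kappa M\le\gamma\quad\text{for every agent, strictly for traders.}\tag{1}$$
Indeed, for a trader both $t+1$ and $M-t-\frac12$ exceed $2$, so their product exceeds their sum $M+\frac12$.

Let $Y$ and $G$ be the multiplicities of flawed and fancy items. An allocation is *liquid* if every bundle has $c>N(Y+G)$. Suppose we add integer vectors $(\Delta c,\Delta y,\Delta g)$ with sum zero to the bundles of a liquid allocation. The result is again an allocation, provided that each $\Delta c\ge-1$ and all $y$ and $g$ stay non-negative. Every exchange that we construct in a market has this form.

**Lemma 2.** *Consider a liquid allocation and a set $W$ of traders whose thresholds sum to $M$. Suppose that each $a\in W$ holds $t(a)$ flawed items and the banker holds at least $(|W|-1)M$ fancy items. Then the allocation is dominated.*

*Proof.* Change the bundles by
$$(-1,\,-t(a),\,M-t(a))\ \text{ for } a\in W,\qquad (1,M,0)\ \text{ for the dealer},$$
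and by $(|W|-1)\cdot(1,0,-M)$ for the banker. These changes sum to zero. The dealer and the banker are indifferent. A trader in $W$ with threshold $t$ gains $(M-t)/(M-t-\frac12)-1>0$. ∎

The next lemma provides a converse.

**Lemma 3.** *Let $\pi$ be a complete allocation in which the banker holds all fancy items and no flawed item, and each guard or trader $a$ holds at most $t(a)$ flawed items. Suppose that $\pi'$ dominates $\pi$, and let $W$ be the set of traders whose bundles change. Then each $a\in W$ holds exactly $t(a)$ flawed items in $\pi$, and $\sum_{a\in W}t(a)$ is a positive multiple of $M$. The bundles of the dealer and the banker change as well.*

*Proof.* Give a bundle the price $Mc-y+g$. This corresponds to the positive item prices $M$, $MN-1$, and $MN+1$. For a given agent, let $\Delta u\ge0$ and $\Delta p$ be the changes in utility and price from $\pi$ to $\pi'$. Since $\pi$ is complete, the price changes sum to at most zero. We show that each is non-negative. Note that $\Delta y\ge0$ for the banker and $\Delta g\ge0$ for everyone else.

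*The dealer.* Here $\Delta p=\Delta u+\Delta g\ge0$. Equality forces $\Delta u=\Delta g=0$, and hence $\Delta y=M\Delta c$.

*The banker.* Here $\Delta p=M\Delta u+(M-1)\Delta y\ge0$. Equality forces $\Delta u=\Delta y=0$.

*A guard or trader with $\Delta c\ge0$.* Here
$$\Delta p=\Delta u+(M-\gamma)\Delta c+(1-\kappa)\Delta g\ge0,$$
with equality only if her bundle is unchanged.

*A guard or trader with $\Delta c=-j\le-1$.* Let $t$ be her threshold and put $\lambda=(t+1)j+\Delta y$. Since $\Delta y\ge-t$, we have $\lambda\ge t(j-1)+j\ge1$. From $\Delta u=\kappa\Delta g-\lambda\ge0$ we see that she is a trader and that $\Delta g\ge\lambda(M-t-\frac12)$. Furthermore,
$$\Delta p=\Delta g-\lambda-(M-t-1)j .$$
If $\lambda\ge2$, then $\lambda\ge2j$. This is clear for $j=1$, and for $j\ge2$ it follows from $t\ge2$. In this case,
$$\Delta p\ge 2j\left(M-t-\tfrac32\right)-(M-t-1)j=j(M-t-2)>0 .$$
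If $\lambda=1$, then $j=1$ and $\Delta y=-t$, so she held exactly $t$ flawed items. Integrality gives $\Delta g\ge M-t$, and thus $\Delta p\ge0$.

It follows that all price changes are zero, so $\pi'$ is complete. No guard's bundle changes, and $W$ consists of the traders with $\lambda=1$. Only they can gain strictly, so $W\ne\emptyset$. All their flawed items go to the dealer, whose $\Delta y$ is a multiple of $M$. Their new fancy items come from the banker. ∎

The two lemmas already yield our example.

**Proposition 1.** *For every $n\ge5$ there is an instance with $n$ agents, three item types, positive integer utilities of size $O(n)$, and multiplicities of size $O(n^3)$ that has an envy-free allocation with the following property. It is dominated, but only by allocations that change all $n$ bundles.*

*Proof.* Take $N=2$ and a market with $w=n-2$ traders of threshold $2$, no guards, and $M=2w$. Put $Y=2(w+1)$, $G=(w-1)M$, and $C=2(Y+G)+w$. Give the banker $(C-w+1,0,G)$ and everyone else $(C+1,2,0)$, and let the supply consist of exactly these items. This allocation is complete and liquid.

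The banker values her bundle at $C$ and the other bundles at $C-1$. Every other agent values her bundle at more than $\gamma C$ and, by (1), the banker's at no more than $\gamma C$. So there is no envy. The allocation is dominated by Lemma 2, and every improvement involves all agents by Lemma 3. Clearing denominators separately for each agent gives utilities of size $O(n)$. ∎

## 4 Hardness of EEF–Allocation via Blocking Subset Sums

Section 3 concerns a given allocation. To prove hardness of the existence problem, we must control *all* envy-free Pareto-efficient allocations, and we have only three multiplicities with which to do so.

We place the agents on levels whose thresholds roughly double. Efficiency bounds the number of flawed items that each agent other than the dealer can hold. Envy-freeness lets an agent exceed the bottom level in nominal value only if she accepts flawed items. The supply then forces every agent to have exactly the nominal value intended for her level. What remains is a small shortage of flawed items, which can be used to keep selected traders out of the exchange in Lemma 2. This selection plays the role of the set $X$.

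**Theorem 1.** *Fix $\varepsilon>0$. Consider instances with three item types, binary-encoded multiplicities, and positive binary-encoded utilities such that $u_a(i)\le(1+\varepsilon)u_{a'}(i)$ for all agents $a,a'$ and types $i$. On these instances,*

1. *EEF–Allocation is $\Sigma_2^p$-complete, and*
2. *deciding whether a given envy-free allocation is Pareto-efficient is coNP-complete.*

For $\varepsilon=0$, by contrast, the efficient allocations are simply the complete ones.

### 4.1 Proving the result

Membership was noted in Section 2.2. For hardness, fix a normalized instance of Blocking Subset Sum.

**The Levels.** Let $L=5r+\lceil\log_2\sigma\rceil$ and $K=L+2r$. For $k\in[K]$, put $e_k=s_i$ if $k=L+2i$ with $i\in[r]$, and $e_k=1$ otherwise. Define
$$t_0=0,\qquad t_k=2t_{k-1}+e_k,\qquad \gamma_k=t_k+1,\qquad M=\tau+2\sum_{i=1}^r t_{L+2i-1}.$$
Let $D=t_{L+1}=2^{L+1}-1$, so that $D\ge32^r\sigma$. Since $r\ge2$, we have $M-t_K\ge2D-\sigma\ge3$. We also record that
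$$t_k-t_{k-1}=\gamma_{k-1}+(e_k-1).\tag{2}$$

**The Agents and the Items.** We build a market with this $M$ and with $N=\lceil1/\varepsilon\rceil+1$. Each agent $a$ has a level $\ell(a)\in\{0,\dots,K\}$. Guards and traders on level $k$ have threshold $t_k$. The levels $L+2i$ with $i\in B$ are called *blockable*.

- For each $i\in[r]$, there are two traders on level $L+2i-1$ and one trader on level $L+2i$.
- Each blockable level has one guard. Every other level in $[K]$ has $2b+1$ guards.
- The dealer is on level $K$, which is not blockable. The banker is on level $0$.
- Let $R$ be the sum of the levels of all these agents. Level $0$ has $R+5r$ guards.

Thus $R=\sum_a\ell(a)$ and $n>R+5r$. Every agent on level $k$, except the dealer, has $\gamma=\gamma_k$. Each blockable level has exactly two agents. As $b\le r-1$, at most $2r(2b+1)+3r+1\le5r^2$ agents are above level $L$.

Put
$$Y=\sum_a t_{\ell(a)}-2b,\qquad G=5rM,\qquad C=(N+1)(Y+G)+1 .$$
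There are $Y$ flawed items, $G$ fancy items, and $nC+R-N(Y+G)$ coins. These numbers are positive, and the total nominal value is $nC+R$.

After dividing each agent's utilities by her $\gamma$, a coin is worth $1$, a flawed item between $N-1$ and $N$, and a fancy item between $N$ and $N+1$. Multiplying by a common denominator gives integer utilities that satisfy the condition of Theorem 1. The construction takes polynomial time. We continue to work with the unscaled utilities.

**Encoding the Solutions.** For $J\subseteq[r]$, let $W_J$ contain the trader on level $L+2i$ for each $i\in J$, and both traders on level $L+2i-1$ for each $i\notin J$.

**Lemma 4.** *If $J$ is a solution, then the thresholds in $W_J$ sum to $M$. Conversely, if the thresholds in a set $W$ of traders sum to a positive multiple of $M$, then $W=W_J$ for a solution $J$.*

*Proof.* Since $t_{L+2i}=2t_{L+2i-1}+s_i$, for every $J\subseteq[r]$ we have
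$$\sum_{a\in W_J}t(a)=M-\tau+\sum_{i\in J}s_i.\tag{3}$$
This proves the first claim.

For the converse, the thresholds of all traders sum to $2(M-\tau)+\sigma<2M$, so those in $W$ sum to exactly $M$. By induction on $j$,
$$0\le t_{L+1+j}-2^jD\le(2^j-1)\sigma\qquad(0\le j<2r).$$
Let $w_i\in\{0,\dots,4\}$ be the number of members of $W$ on level $L+2i-1$ plus twice the number on level $L+2i$. Then
$$\sum_{a\in W}t(a)=D\sum_i w_i4^{i-1}+\eta,\qquad M=D\sum_i2\cdot4^{i-1}+\eta',$$
where $0\le\eta,\eta'\le3r4^r\sigma<D$. Hence $\sum_i(w_i-2)4^{i-1}=0$. If $i$ were the least index with $w_i\ne2$, then $4$ would divide $w_i-2$, which is impossible. So all $w_i$ equal $2$, which means that $W=W_J$ for some $J$. By (3), $J$ is a solution. ∎

**From a Blocking Set to an Allocation.** Let $X\subseteq B$ with $|X|=b$. Put $y_k^*=t_k-1$ if $k=L+2i$ with $i\in X$, and $y_k^*=t_k$ otherwise. The allocation $\pi_X$ gives the banker $(C,0,G)$, and it gives every other agent on level $k$ the bundle $(C+k,y_k^*,0)$. These triples are bundles, and they sum to $(nC+R,Y,G)$. Thus $\pi_X$ is complete.

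**Lemma 5.** *The allocation $\pi_X$ is envy-free. If $X$ meets every solution, then $\pi_X$ is Pareto-efficient.*

*Proof.* From (2), $s_i\ge2$, and $0\le y_k^*\le t_k$, we get
$$\gamma_{k-1}\le y_k^*-y_{k-1}^*\le\gamma_k\qquad(k\in[K]).$$
The $\gamma_k$ increase with $k$, and $M>\gamma_K$. So, for an agent $a$ with parameter $\gamma$, the function $k\mapsto\gamma(C+k)-y_k^*$ is non-decreasing up to $\ell(a)$ and non-increasing afterwards. Envy can therefore arise only from the term $\kappa g$, that is, from a trader towards the banker. A trader on level $k\ge L+1$ has utility at least $\gamma_k(C+k-1)\ge\gamma_k(C+5r)$. By (1), she values the banker's bundle at no more than $\gamma_k(C+5r)$. Hence $\pi_X$ is envy-free.

Suppose that $\pi_X$ is dominated. By Lemmas 3 and 4, there is a solution $J$ such that every $a\in W_J$ holds exactly $t(a)$ flawed items. Then $J\cap X=\emptyset$. ∎

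**From an Allocation to a Blocking Set.** We now show that no other allocation can circumvent the construction.

**Lemma 6.** *If an envy-free Pareto-efficient allocation exists, then some $X\subseteq B$ with $|X|\le b$ meets every solution.*

*Proof.* Fix such an allocation, with bundles $(c_a,y_a,g_a)$, and fix a guard $o_k$ on each level $k$.

*Step 1: Efficiency bounds the flawed items.* The allocation is complete because all utilities are positive. By envy-freeness, each agent values her bundle at least as much as the average bundle. This gives $\gamma c_a+\kappa G\ge\gamma C-Y$, and therefore $c_a\ge C-Y-G>N(Y+G)$. So the allocation is liquid. We claim that
$$y_a\le t_{\ell(a)}\quad\text{for every agent $a$ other than the dealer.}\tag{4}$$
Otherwise $y_a\ge\gamma_k$, where $k=\ell(a)$. Change the bundle of $a$ by $(-1,-\gamma_k,0)$ and that of the dealer by $(1,\gamma_k,0)$. Agent $a$ is indifferent and the dealer gains $M-\gamma_k>0$, a contradiction.

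*Step 2: Envy-freeness bounds the nominal values.* Define the *height* $h_a=c_a-c_{o_0}$, and let $\Lambda_k=\sum_{j=0}^{k-1}\gamma_j$. By (2), $t_k-\Lambda_k=\sum_{j=1}^k(e_j-1)$. This is $0$ for $k\le L+1$, and it is always at most $\sigma$. Consequently,
$$t_k<\Lambda_k+\gamma_{k-1}\quad(k\in[K]),\qquad Y\le\sum_a\Lambda_{\ell(a)}+5r^2\sigma.\tag{5}$$
We prove two statements by induction on $k=0,\dots,K$.

- $(\mathrm A_k)$: Every agent $a$ on level $k$, other than the dealer, has $h_a\le k$.
- $(\mathrm B_k)$: Every agent $a$, on any level, has $y_a\ge\Lambda_k+\gamma_k(h_a-k)$.

By (4), agents on level $0$ hold no flawed items. Since $o_0$ envies nobody, $y_a\ge h_a$ for all $a$. This is $(\mathrm B_0)$, and it implies $(\mathrm A_0)$.

Let $k\ge1$. Statement $(\mathrm B_{k-1})$ can be rewritten as
$$y_a\ge\Lambda_k+\gamma_{k-1}(h_a-k).\tag{6}$$
If $h_a\ge k+1$, then (5) and (6) give $y_a>t_k$. Together with (4), this proves $(\mathrm A_k)$. In particular $h_{o_k}\le k$, so (6) yields $y_{o_k}\ge\Lambda_k+\gamma_k(h_{o_k}-k)$. Since $o_k$ does not envy $a$,
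$$y_a\ge y_{o_k}+\gamma_k(h_a-h_{o_k})\ge\Lambda_k+\gamma_k(h_a-k),$$
which is $(\mathrm B_k)$.

*Step 3: Every height equals the agent's level.* No agent $a$ envies $o_0$, so $\gamma h_a+\kappa g_a\ge0$. By (1), $h_a\ge-g_a/M$. Summing gives $\sum_a h_a\ge-5r>R-n$. By completeness, $\sum_a h_a=R+n(C-c_{o_0})$, which is congruent to $R$ modulo $n$. Hence $\sum_a h_a\ge R$.

Write the dealer's height as $K+j$, and let $d$ be the sum of $\ell(a)-h_a$ over all other agents. Each summand is non-negative by Step 2, and $\sum_a h_a\ge R$ says that $j\ge d\ge0$. Every agent other than the dealer satisfies
$$y_a\ge\Lambda_{\ell(a)}-\gamma_{K-1}\bigl(\ell(a)-h_a\bigr).$$
This follows from (6) if $\ell(a)\ge1$, and from $y_a\ge0$ if $\ell(a)=0$. By $(\mathrm B_K)$, the dealer holds at least $\Lambda_K+\gamma_Kj$ flawed items. Adding these bounds and using $\gamma_K-\gamma_{K-1}\ge D$, we obtain
$$Y\ \ge\ \sum_a\Lambda_{\ell(a)}+\gamma_Kj-\gamma_{K-1}d\ \ge\ \sum_a\Lambda_{\ell(a)}+Dj .$$
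As $D>5r^2\sigma$, inequality (5) forces $j=0$ and hence $d=0$. Thus $h_a=\ell(a)$ for every agent.

*Step 4: The shortage defines $X$.* Let $\delta_a=t_{\ell(a)}-y_a$. By (4), this is non-negative for everyone except possibly the dealer. The dealer has the same nominal value as $o_K$ and does not envy her, so she too holds at most $t_K$ flawed items. Hence all $\delta_a\ge0$, and $\sum_a\delta_a=2b$ by the choice of $Y$.

Call a level *short* if one of its traders has $\delta_a\ge1$. Every guard on a short level also has $\delta_a\ge1$, as otherwise she would envy that trader. So a level with $2b+1$ guards cannot be short, and each short level contributes at least $2$ to $\sum_a\delta_a$. The short levels are therefore the levels $L+2i$ with $i\in X$, for some $X\subseteq B$ with $|X|\le b$.

*Step 5: The set $X$ meets every solution.* No guard holds a fancy item, and neither does the dealer. Otherwise, the change $(0,0,-1)$ would leave that agent indifferent while the opposite change benefits the banker. Each trader holds fewer than $M$ fancy items. Otherwise, by (1), the change $(1,0,-M)$ would benefit her while the opposite change leaves the banker indifferent. There are $3r$ traders, so the banker holds at least $2rM$ fancy items.

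Suppose that a solution $J$ avoids $X$. Then no member of $W_J$ is on a short level, so each $a\in W_J$ holds $t(a)$ flawed items. Since $|W_J|\le2r$, Lemmas 2 and 4 show that the allocation is dominated, a contradiction. ∎

**Using Lemma 1.** A set $X\subseteq B$ of size at most $b$ that meets every solution can be enlarged within $B$ to size exactly $b$. By Lemmas 5 and 6, the market therefore has an envy-free Pareto-efficient allocation if and only if the Blocking Subset Sum instance is a yes-instance. This proves part 1 of Theorem 1.

For part 2, take $B=\emptyset$ and $b=0$. The allocation $\pi_\emptyset$ is computable in polynomial time and is envy-free. By the same two lemmas, it is efficient if and only if there is no solution. This completes the proof of Theorem 1. ∎

## 5 Tightness of Our Result

We now show that the third item type is necessary. Let $m=2$. A type that nobody values affects neither envy nor efficiency, so we set the multiplicity of any such type to zero. An allocation is *non-wasteful* if every item goes to an agent who values it positively.

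For each agent $a$ who values both types positively, put $\alpha_a=u_a(1)/u_a(2)$. An ordered pair $(a,a')$ of such agents is a *trading pair* if $\alpha_a>\alpha_{a'}$. For a trading pair, let
$$Z_{aa'}=\{(p,q)\in\mathbb Z_{>0}^2:\ \alpha_{a'}\le q/p\le\alpha_a\}.$$
This set is non-empty. It is also closed under componentwise minima, because $p\le p'$ and $q'\le q$ imply $q'/p'\le q'/p\le q/p$. Hence it has a componentwise least element $(p_{aa'},q_{aa'})$. A two-variable ILP finds this element in polynomial time.

**Lemma 7.** *An allocation $\pi$ of two item types is Pareto-efficient if and only if it is non-wasteful and every trading pair $(a,a')$ satisfies*
$$\pi_a^2<q_{aa'}\quad\text{or}\quad\pi_{a'}^1<p_{aa'}.\tag{7}$$

*Proof.* A wasteful allocation is improved by moving a single item. If (7) fails, then $a$ can give $q_{aa'}$ items of type 2 to $a'$ in return for $p_{aa'}$ items of type 1. Neither agent loses, and one of them gains because $\alpha_a>\alpha_{a'}$.

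Conversely, let $\pi$ be non-wasteful and dominated by $\pi'$. Call an agent a *buyer* if she loses items of type 2, and a *seller* if she loses items of type 1. Such an agent values what she loses, so she must be compensated in the other type and must value it too. A buyer's bundle thus changes by $(p_a,-q_a)$ and a seller's by $(-p_a,q_a)$, with $p_a,q_a>0$. The *rate* $q_a/p_a$ is at most $\alpha_a$ for a buyer and at least $\alpha_a$ for a seller. No other agent loses any item.

Let $(P,Q)$ and $(P',Q')$ be the sums of $(p_a,q_a)$ over the buyers and over the sellers, respectively. Since $\pi$ is complete, $P\le P'$ and $Q'\le Q$. So there are buyers if and only if there are sellers. Both exist, as otherwise $\pi'=\pi$. It follows that $Q/P\ge Q'/P'$.

If some buyer has a larger rate than some seller, choose these two agents. Otherwise, since $Q/P$ and $Q'/P'$ are weighted averages of the rates, all rates are equal and $(P,Q)=(P',Q')$. Then only buyers and sellers change their bundles, so one of them gains strictly. Choose her and any agent from the other side. In both cases, we have a buyer $a$ and a seller $a'$ with
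$$\alpha_a\ge q_a/p_a\ge q_{a'}/p_{a'}\ge\alpha_{a'},$$
where at least one inequality is strict. Thus $(a,a')$ is a trading pair, and $Z_{aa'}$ contains both $(p_a,q_a)$ and $(p_{a'},q_{a'})$. Therefore $\pi_a^2\ge q_a\ge q_{aa'}$ and $\pi_{a'}^1\ge p_{a'}\ge p_{aa'}$, violating (7). ∎

**Theorem 2.** *Consider two item types with binary-encoded multiplicities and non-negative binary-encoded utilities. Every dominated allocation can be improved by changing at most two bundles, and Pareto-efficiency can be tested in polynomial time. Moreover, EEF–Allocation is in NP and can be solved in $f(n)\cdot\mathrm{poly}(|I|)$ time for a computable function $f$.*

*Proof.* All claims but the last follow from Lemma 7 and its proof. For the last, envy-freeness and non-wastefulness are linear conditions on the $2n$ variables $\pi_a^i$. For each trading pair, introduce a variable $\beta_{aa'}\in\{0,1\}$ and express (7) as
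$$\pi_a^2\le q_{aa'}-1+m_2\beta_{aa'},\qquad \pi_{a'}^1\le p_{aa'}-1+m_1(1-\beta_{aa'}).$$
This is an ILP with $O(n^2)$ variables, so Lenstra's algorithm applies. ∎

## 6 Conclusion

With binary-encoded numbers and non-negative utilities, an ordinary ILP captures envy-free Pareto-efficient allocation for two item types. With three types, the problem already has its full $\Sigma_2^p$-complexity. Unless the polynomial hierarchy collapses, this is exactly where the quantifier alternation used by Bredereck et al. (2023) becomes unavoidable for formulations constructed in polynomial time.

We leave two questions open. First, for two item types and binary-encoded numbers, is EEF–Allocation solvable in polynomial time, or is it NP-hard? Second, for three item types and unrestricted binary-encoded utilities, is it fixed-parameter tractable in the number of agents?
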